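\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\one}{\mathbf 1}

\title{Exact Comparison Law and Uniform Bounds for Multichannel Loss System with FCFD Preemptive Priority Discipline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a multichannel loss system with Poisson input, preemptive priorities and the First Come, First Displaced (FCFD) protocol. Service times have general priority-dependent distributions with finite means. We prove that the loss probability of each priority is monotone in its own service time distribution with respect to the total time on test order, and that no weaker order has this property. For the highest priority, we find all linear inequalities between the loss probabilities under two distributions that hold for every number of servers and every arrival rate. This gives the exact worst-case relative and absolute errors of Erlang's formula for that priority. If the mean residual service times are bounded away from zero and infinity, then the loss probabilities of all priorities are within explicit factors of the classical exponential formula. These factors do not depend on the number of servers, the number of priorities or the arrival rates.
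\end{abstract}

\noindent{\bf Keywords:} multichannel loss system $\cdot$ preemptive priority $\cdot$ FCFD protocol $\cdot$ Erlang's formula $\cdot$ total time on test order $\cdot$ mean residual life

\section{Introduction}

The loss probability of a multichannel system without preemption depends on the service time distribution only through its mean \cite{Sev}. With preemptive priorities, explicit formulas are known when all service times are exponential with a common mean \cite{Burke,Katz,Yang}, but insensitivity fails. Yang, Fu, Wu and Zukerman \cite{Yang} showed this by simulation, for a system in which a job never displaces a job of its own priority. In their experiments, a larger variance gave smaller losses for the lower priorities. For general distributions, approximate formulas were given by Maslova and Tatashev \cite{MT} for the Last Come, First Displaced (LCFD) protocol, and by Tatashev, Seleznjev and Yashina \cite{TSY} for the First Come, First Displaced (FCFD) protocol. The formulas of \cite{TSY} are exact for one server and for some exponential models, and no error bound is given there for other cases. We know of no earlier characterization of how the multichannel FCFD loss probability depends on the service time distribution.

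We prove a comparison law that takes the place of insensitivity for the FCFD protocol. Changing the service time distribution of a priority never increases the loss probability of that priority, whatever the rest of the system is, if and only if the new distribution is smaller in the total time on test order of Kochar, Li and Shaked \cite{KLS} (Theorem~1). More is true for the highest priority, and for any priority above which all service times are exponential with a common mean. The pair of loss probabilities under two distributions then lies in the closed convex hull of an explicit plane curve, and no smaller closed convex set contains all such pairs (Theorem~2). In particular, let the highest priority have mean service time $b$ and mean residual service time $r(t)$. Then its loss probability $\gamma$ and Erlang's value $E$ satisfy
$$\inf_t\frac{b}{r(t)}\le\frac{\gamma}{E}\le\sup_t\frac{b}{r(t)}$$
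for every number of servers and every load, and both constants are best possible. Finally, if the mean residual service times of all priorities lie in an interval $[\alpha,K\alpha]$ with $\alpha>0$, then the exponential formula is correct for all priorities up to factors that depend only on $K$ (Theorem~3). The model and notation are given in Section~2. Section~3 contains two inequalities for the time at which a job is displaced. Theorems~1 and~2 are derived from them in Section~4, and the bounds in Section~5. Section~6 gives examples.

\section{System Description}

There are $m$ servers, no waiting places, and $N$ priorities, of which priority~1 is the highest. Jobs of priority $j$ form a Poisson process of rate $\lambda_j>0$. Their service times are positive, with distribution function $B_j$ and finite mean $b_j$. All arrival processes and service times are independent.

A job \emph{outranks} another job if it has a higher priority, or if it has the same priority and arrived later. When an arriving job finds all servers busy, the job of the lowest rank among these $m+1$ jobs is lost. This is the FCFD discipline of \cite{TSY}. The system is empty whenever the infinite-server system with the same input is empty, so it has a unique stationary regime. Let $\gamma_i$ be the stationary probability that a job of priority $i$ is lost, at its arrival or later.

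Put $\rho_j=\lambda_jb_j$, $R_i=\rho_1+\dots+\rho_i$, $R_0=0$, and
$$E_m(x)=\frac{x^m/m!}{\sum_{k=0}^m x^k/k!},\qquad
L_i=L_i(m)=\frac{R_iE_m(R_i)-R_{i-1}E_m(R_{i-1})}{\rho_i}.\eqno(1)$$
If all service times are exponential with a common mean, the number of jobs of priorities $1,\dots,i$ is Erlang's birth and death process. Subtracting loss rates then gives the classical formula $\gamma_i=L_i$; see \cite{Yang}.

Let $S\ge0$ have distribution function $G$ and mean $b\in(0,\infty)$. Define
$$\bar G=1-G,\qquad H(t)=\int_0^t\bar G(u)\,du,\qquad r(t)=\frac{b-H(t)}{\bar G(t)},\qquad \varphi(y)=\PP(H(S)>y).$$
The mean residual service time $r(t)$ is defined where $\bar G(t)>0$. For $G=B_j$ we write $H_j$ and $r_j$. We call $\varphi$ the \emph{profile} of $G$. It is nonincreasing and right-continuous, it vanishes for $y\ge b$, and
$$\varphi(H(t))=\bar G(t),\qquad H^{-1}(y)=\int_0^y\frac{dz}{\varphi(z)},\quad 0\le y<b.\eqno(2)$$
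The exponential distribution with mean $b$ has the profile $(1-y/b)^+$, $y\ge0$.

The variable $H(S)$ is the observed total time on test of \cite{LS}. For distributions $G_0,G_1$ with profiles $\varphi_0,\varphi_1$, the inequality $\varphi_1\le\varphi_0$ is equivalent to
$$\int_0^{G_1^{-1}(p)}\bar G_1(u)\,du\le\int_0^{G_0^{-1}(p)}\bar G_0(u)\,du,\qquad 0<p<1.$$
This is the \emph{total time on test order} \cite{KLS}.

\section{Evaluation of distribution of displacement time}

Fix a priority $i$, and write $\lambda=\lambda_i$, $G=B_i$. Consider a tagged job of this priority that arrives at time 0 with service time $S$. Let $U(t)$ be the number of jobs of higher priorities in service. Let $X(t)$ be the number of jobs in an infinite-server system that receives only the jobs of priority $i$ arriving after time~0. The process $U$ is stationary, and $U$, $X$, $S$ are independent.

We count a job at the instants of its arrival and of its completion. Thus all paths are upper semicontinuous, take nonnegative integer values, and have finitely many discontinuities on bounded intervals. We call such functions \emph{step paths}. Put
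$$Y=U+X,\qquad \tau=\inf\{t\ge0:Y(t)\ge m\},\qquad \sigma=\inf\{t\ge0:Y(t)\ge m-1\}.$$

\begin{lemma}
The tagged job is lost if and only if $\tau\le S$, and then it is lost at time $\tau$. Hence $\gamma_i=\gamma(G)$, where
$$\gamma(G)=\PP(\tau\le S).\eqno(3)$$
\end{lemma}

\begin{proof}
The job is rejected at its arrival exactly when $U(0)=m$, that is, when $\tau=0$. While it is in service, no job that outranks it is lost, so the number of such jobs in service is $Y(t)$. It is displaced exactly when $m-1$ such jobs are in service and one more arrives.
\end{proof}

We shall use (3) as a definition in a wider setting. A \emph{background} is any stationary process $U$ with step paths that is independent of $(X,S)$ and whose upward jumps occur at a finite mean rate. The distribution $G$ may have atoms at $0$ and at $\infty$. A job of length zero is counted at the instant of its arrival only.

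The next lemma is a form of the Margulis--Russo formula for Poisson processes; see \cite[Chapter~19]{LP}. Fix $t$. Take a Poisson process of nonempty closed subintervals of $[0,t]$ with a finite intensity measure $\nu$, and an independent random step path $V$ with a fixed law. Let $Y(u)$ be $V(u)$ plus the number of intervals that contain $u$. Put
$$A=\{Y<m\text{ on }[0,t]\},\qquad T=\{u\in[0,t]:Y(u)\ge m-1\},\qquad \nu[T]=\nu\{I:I\cap T\ne\emptyset\}.$$
The set $T$ is a finite union of closed intervals, some of which may be points.

\begin{lemma}
If $\nu_\theta=(1-\theta)\nu_0+\theta\nu_1$, then
$$\PP_{\nu_0}(A)-\PP_{\nu_1}(A)=\int_0^1\EE_{\nu_\theta}\bigl[\one_A(\nu_1[T]-\nu_0[T])\bigr]\,d\theta.\eqno(4)$$
Suppose that $\nu^h\to\nu$ in total variation as $h\to0$, and that the quotients $(\nu^h[T]-\nu[T])/h$ are uniformly bounded and converge to $\Delta(T)$ for every $T$. Then
$$\frac{\PP_\nu(A)-\PP_{\nu^h}(A)}{h}\to\EE_\nu[\one_A\Delta(T)].\eqno(5)$$
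\end{lemma}

\begin{proof}
Differentiate the series $\PP_{\nu_\theta}(A)=e^{-\|\nu_\theta\|}\sum_n\frac1{n!}\int\PP(A\mid I_1,\dots,I_n)\,d\nu_\theta^{\otimes n}$ term by term. This gives
$$\frac{d}{d\theta}\PP_{\nu_\theta}(A)=\int\bigl[\PP_{\nu_\theta}(A\text{ holds after adding }I)-\PP_{\nu_\theta}(A)\bigr](\nu_1-\nu_0)(dI).$$
The event $A$ holds after adding $I$ exactly when it held before and $I\cap T=\emptyset$. This proves (4).

Now take $\nu_0=\nu$ and $\nu_1=\nu^h$. The total variation distance between the Poisson laws with intensities $\nu_\theta$ and $\nu$ is at most $\|\nu^h-\nu\|$. Hence (5) follows from (4) by bounded convergence.
\end{proof}

The \emph{gaps} of a nonempty set $T$ are the components of $[0,\max T]\setminus T$. We write $\sum_\ell$ for a sum over their lengths, and $\sum'_\ell$ for the same sum without the initial gap $[0,\min T)$. A job meets $T$ when its service time is at least the distance from its arrival to the next point of $T$. Integrating over the arrival time, we find that the service intervals of $X$ have
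$$\nu[T]=\lambda|T|+\lambda\sum\nolimits_\ell H(\ell),\eqno(6)$$
where $|T|$ is the Lebesgue measure. For empty $T$ both sides are zero.

Let $U^*$ be the number of jobs in the stationary infinite-server system that receives the priorities $1,\dots,i-1$. For its service intervals and nonempty $T$, the same calculation gives
$$\nu[T]=\sum_{j<i}\Bigl(\rho_j+\lambda_j|T|+\lambda_j\sum\nolimits'_\ell H_j(\ell)\Bigr).\eqno(7)$$
The comparisons of stationary infinite-server systems that follow from (4) and (7) are of the kind obtained by Huffer \cite{Huf}.

Suppose that the higher priorities have exponential service times with a common mean. Then $U$ and $U^*$ have the same transition rates in the states below $m$, and $U(0)$ is distributed as $U^*(0)$ conditioned on $U^*(0)\le m$. Therefore, for each step path $x$,
$$\PP(U^*+x<m\text{ on }[0,t])=\PP(U^*(0)\le m)\,\PP(U+x<m\text{ on }[0,t]).\eqno(8)$$

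One of our inequalities needs the following condition on the background: for all $c>1$, $t>0$ and all step paths $x$,
$$\PP\bigl(U(cu)+x(u)<m,\ 0\le u\le t\bigr)\le\PP\bigl(U(u)+x(u)<m,\ 0\le u\le t\bigr).\eqno(9)$$
It is trivial for $i=1$, where $U=0$. It holds for $U^*$ by (4), because the time change replaces $|T|$ and $\ell$ in (7) by $c|T|$ and $c\ell$. By (8), it holds for $U$ when the higher priorities are exponential with a common mean.

Let $F(t)=\PP(\tau\le t)$. A positive finite $\tau$ is an instant of an upward jump of $U$ or $X$. Hence $F$ is Lipschitz on $[0,\infty)$; let $f$ be its derivative. Call $G$ \emph{regular} if $\bar G(0)=1$ and $\bar G$ is continuously differentiable and constant for large $t$. This constant is the mass at $\infty$. For regular $G$, put $g=-\bar G'$ and
$$M(u,t)=\lambda\,\EE\Bigl[\one\{\tau>t\}\sum\nolimits_\ell\bar G(\ell)\one\{\ell>u\}\Bigr],$$
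where the gaps are those of $T=\{s\in[0,t]:Y(s)\ge m-1\}$. The function $M(u,t)$ is nonincreasing in $u$, and $\int_0^tM(u,t)\,du\le\lambda t$.

\begin{lemma}
Let $G$ be regular, and let $F$ be differentiable at $u$ and $t$, where $0<u<t$. For every background,
$$f(t)-f(u)\le M(u,t).\eqno(10)$$
If the background satisfies {\rm(9)}, then also
$$\int_0^tM(s,t)\,ds\le tf(t).\eqno(11)$$
\end{lemma}

\begin{proof}
Let $Y^h$ be defined as $Y$, but with the arrivals to $X$ starting at time $-h$. Put $Q_h(t)=\PP(Y^h<m\text{ on }[0,t])$. For nonempty $T$, the additional jobs increase $\nu[T]$ by $\lambda(H(\min T+h)-H(\min T))$. By (5) with $V=U$,
$$\frac{1-F(t)-Q_h(t)}{h}\to a(t):=\lambda\,\EE\bigl[\bar G(\sigma);\ \sigma\le t<\tau\bigr],\qquad h\downarrow0.$$
By stationarity, $1-F(t+h)=\PP(Y^h<m\text{ on }[-h,t])$. So $Q_h(t)-(1-F(t+h))$ is the probability that $Y^h$ reaches $m$ on $[-h,0)$ and stays below $m$ on $[0,t]$. This probability is nonincreasing in $t$. After division by $h$, it tends to $f(t)-a(t)$. Consequently,
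$$f(t)-f(u)\le a(t)-a(u)\le\lambda\,\EE\bigl[\bar G(\sigma);\ u<\sigma\le t<\tau\bigr].$$
The last expression is the contribution of the initial gap to $M(u,t)$. This proves (10).

By (9), for $c>1$,
$$F(ct)\ge\PP\Bigl(\max_{0\le s\le t}\,[U(s)+X(cs)]\ge m\Bigr),$$
with equality for $c=1$. The process $X(c\,\cdot)$ has arrival rate $c\lambda$ and service times distributed as $S/c$. Its intensity measure is continuous in $c$ in total variation, since $G$ is regular. By (6), it has $\nu[T]=\lambda c|T|+\lambda\sum_\ell H(c\ell)$. Taking right derivatives at $c=1$ by (5), we obtain
$$tf(t)\ge\lambda\,\EE\Bigl[\one\{\tau>t\}\Bigl(|T|+\sum\nolimits_\ell\ell\,\bar G(\ell)\Bigr)\Bigr]\ge\int_0^tM(s,t)\,ds.$$
This proves (11).
\end{proof}

\section{Comparison of loss probabilities}

We now pass from one distribution to another by interpolating their profiles. Inequality (10) controls the sign of the resulting change, and (11) controls its size.

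\begin{proposition}
Fix $m$, $\lambda$ and a background. Let $G_0,G_1$ be distributions on $[0,\infty)$ with finite positive means and profiles $\varphi_0,\varphi_1$.

{\rm(a)} If $\varphi_1\le\varphi_0$, then $\gamma(G_1)\le\gamma(G_0)$.

{\rm(b)} Suppose that the background satisfies {\rm(9)} and that
$$\varphi_1\le\kappa\varphi_0+\varepsilon,\qquad\text{where }\kappa>0,\ \varepsilon\ge0,\ \kappa+\varepsilon\ge1.\eqno(12)$$
Then $\gamma(G_1)\le\kappa\gamma(G_0)+\varepsilon$.
\end{proposition}

\begin{proof}
The hypothesis of (a) is (12) with $\kappa=1$, $\varepsilon=0$.

\emph{1. Reduction to regular distributions.} Extend a profile $\varphi$ by 1 to the negative half-line. Let $\omega_n$ be a smooth probability density supported in $[0,1/n]$, and put
$$\varphi^{(n)}(y)=\frac1n+\Bigl(1-\frac1n\Bigr)\int\varphi(y-s)\omega_n(s)\,ds.$$
This function is smooth and nonincreasing. It equals 1 at $y=0$ and $1/n$ for $y\ge b+1/n$. The operation preserves (12), because $1\le\kappa+\varepsilon$. Define $H^{(n)}$ by $\int_0^{H^{(n)}(t)}dz/\varphi^{(n)}(z)=t$. Then $\bar G^{(n)}=(H^{(n)})'=\varphi^{(n)}\circ H^{(n)}$ is the tail of a regular distribution, with mass $1/n$ at infinity.

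We claim that $\gamma(G^{(n)})\to\gamma(G)$. We have $\varphi^{(n)}\ge\varphi$, and $\varphi^{(n)}\to\varphi$ almost everywhere. By (2), the integral $\int_0^ydz/\varphi^{(n)}(z)$ tends to $H^{-1}(y)$ for $y<b$. It tends to infinity for $y>b$. Hence $H^{(n)}\to H$ pointwise. These functions are concave, so $\bar G^{(n)}\to\bar G$ at the positive continuity points of $\bar G$. We can therefore couple the service times so that each of them converges almost surely.

The event $\{\tau\le S\}$ is determined by the values of $Y$ at time 0 and at the finitely many instants in $(0,S]$ at which a job arrives to $X$ or $U$ jumps upwards. Almost surely, $S$ is not such an instant, and no job of $X$ ends at such an instant other than its own arrival. So the indicator of this event converges almost surely, which proves the claim.

It remains to treat $\psi_0=\varphi_0^{(n)}$ and $\psi_1=\varphi_1^{(n)}$ for fixed $n$.

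\emph{2. The derivative of the loss probability.} Let $\psi_\theta=(1-\theta)\psi_0+\theta\psi_1$, and construct a regular distribution from $\psi_\theta$ as in Step~1. Below, $H,\bar G,g,F,f,M,\gamma$ refer to this distribution. The function $H$ is smooth in $(\theta,t)$. Since $H(t)\ge t/n$, there is a $t_0$ such that $\psi_0(H(t))=\psi_1(H(t))=1/n$ for all $t\ge t_0$ and all $\theta$. Put
$$v(t)=\frac{\psi_1(H(t))-\psi_0(H(t))}{\bar G(t)},\qquad W(t)=\int_0^tv(u)\,du.$$
Then $|v|\le n$, and $v=0$ on $[t_0,\infty)$. Differentiate the identity $\int_0^{H(t)}dz/\psi_\theta(z)=t$ in $\theta$ and substitute $z=H(u)$. We get
$$\partial_\theta H=\bar GW,\qquad \partial_\theta\bar G=\bar Gv-gW.$$
The distribution is continuous in $\theta$ in total variation, and $|\partial_\theta H(\ell)|\le n\ell$. So (5) and (6) give
$$\partial_\theta F(t)=\lambda\,\EE\Bigl[\one\{\tau>t\}\sum\nolimits_\ell\bar G(\ell)W(\ell)\Bigr]=\int_0^tv(u)M(u,t)\,du,$$
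which is at most $n\lambda t$ in absolute value.

We have $\gamma=1/n+\int_0^{t_0}gF\,dt$, and $\partial_\theta\bar G$ vanishes at $0$ and $t_0$. Integration by parts gives $\partial_\theta\gamma=\int f\,\partial_\theta\bar G\,dt+\int g\,\partial_\theta F\,dt$. By Fubini's theorem,
$$\partial_\theta\gamma=\int_0^\infty v(u)k(u)\,du,\qquad k(u)=\bar G(u)f(u)+\int_u^\infty g(t)\bigl[M(u,t)-f(t)\bigr]dt.\eqno(13)$$
Since $\bar G(u)\ge\int_u^\infty g(t)\,dt$, inequality (10) shows that $k\ge0$ almost everywhere. In case (a) we have $v\le0$, so $\partial_\theta\gamma\le0$. This proves (a).

\emph{3. Proof of {\rm(b)}.} Put $\kappa_\theta=1+\theta(\kappa-1)>0$. We have $\psi_1-\kappa\psi_0=\kappa_\theta(\psi_1-\psi_0)-(\kappa-1)\psi_\theta$. So (12) gives
$$\kappa_\theta v(u)\le w(u):=\frac{\varepsilon}{\bar G(u)}+\kappa-1.$$
The function $w$ is bounded, nonnegative and nondecreasing, while $M(\cdot,t)$ is nonincreasing. By Chebyshev's integral inequality and (11), for almost every $t$,
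$$\int_0^tw(u)M(u,t)\,du\le\frac1t\int_0^tw(u)\,du\int_0^tM(u,t)\,du\le f(t)\int_0^tw(u)\,du.$$
Together with (13) and $k\ge0$, this yields
$$\kappa_\theta\,\partial_\theta\gamma\le\int_0^\infty wk\,du\le\int_0^\infty w\bar Gf\,du\le\EE\bigl[w(\tau)\bar G(\tau)\bigr]=\varepsilon+(\kappa-1)\gamma.$$
Here we set $\bar G(\infty)=1/n$ and used $\gamma=\EE\bar G(\tau)$. Hence $\partial_\theta(\gamma/\kappa_\theta)\le\varepsilon/\kappa_\theta^2$. Since $\int_0^1\kappa_\theta^{-2}d\theta=1/\kappa$, integration over $[0,1]$ proves (b).
\end{proof}

The converse statements come from the many-server limit.

\begin{lemma}
Let $N=1$, and let $y>0$ be a continuity point of the profile $\varphi$ of $B_1$. If $m\to\infty$ and $\lambda=m/y$, then $\gamma_1\to\varphi(y)$.
\end{lemma}

\begin{proof}
The numbers of arrivals to $X$ and of departures from $X$ by time $t$ are nondecreasing in $t$. They have Poisson distributions with means $\lambda t$ and $\lambda(t-H(t))$, which are continuous in $t$. So $X/\lambda\to H$ in probability, uniformly on bounded intervals. Therefore $\lambda^{-1}\max_{t\le S}X(t)\to H(S)$ in probability. By (3), $\gamma_1=\PP(\lambda^{-1}\max_{t\le S}X(t)\ge y)\to\varphi(y)$.
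\end{proof}

Write $\gamma_i(G)$ for the loss probability of priority $i$ when $B_i=G$ and all other parameters are fixed. In the next two theorems, $G_0$ and $G_1$ are distributions on $(0,\infty)$ with finite means, which need not be equal.

\begin{theorem}
If $\varphi_1\le\varphi_0$, then $\gamma_i(G_1)\le\gamma_i(G_0)$ for all $m$, $N$, $i$, all arrival rates, and all service time distributions of the other priorities. Conversely, if $\gamma_1(G_1)\le\gamma_1(G_0)$ for $N=1$ and all $m$ and $\lambda_1$, then $\varphi_1\le\varphi_0$.
\end{theorem}

\begin{proof}
The first statement follows from Lemma~1 and Proposition~1(a). The second follows from Lemma~4 and the right-continuity of profiles.
\end{proof}

\begin{theorem}
Let $C$ be the closed convex hull of the points $(\varphi_0(y),\varphi_1(y))$, $y\ge0$. Suppose that $i=1$, or that $B_1,\dots,B_{i-1}$ are exponential with a common mean. Then, for every $m$ and all arrival rates,
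$$\bigl(\gamma_i(G_0),\gamma_i(G_1)\bigr)\in C.$$
Already for $N=1$, the closed convex hull of these pairs over all $m$ and $\lambda_1$ equals $C$.
\end{theorem}

\begin{proof}
The set $C$ contains $(0,0)$ and $(1,1)$. Consider a half-plane $p_0x_0+p_1x_1\le s$ that contains $C$. If $p_0p_1\ge0$, it contains the whole unit square. Otherwise, after exchanging the indices if necessary, it has the form $x_1\le\kappa x_0+\varepsilon$ with $\kappa,\varepsilon$ as in (12). Condition (9) holds under our assumptions, so Proposition~1(b) shows that the half-plane contains the pair of loss probabilities. Since $C$ is the intersection of these half-planes, the first statement follows. By Lemma~4 and right-continuity, every point $(\varphi_0(y),\varphi_1(y))$ is a limit of pairs with $N=1$.
\end{proof}

\section{Evaluation of loss probability}

We begin with the highest priority. Let $G=B_1$, $b=b_1$, $r=r_1$, and let $G_e=H/b$ be the equilibrium distribution.

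\begin{corollary}
Put $E=E_m(\lambda_1b)$. Then
$$\inf_{m,\lambda_1}\frac{\gamma_1}{E}=\inf_t\frac{b}{r(t)},\qquad
\sup_{m,\lambda_1}\frac{\gamma_1}{E}=\sup_t\frac{b}{r(t)},\qquad
\sup_{m,\lambda_1}|\gamma_1-E|=\sup_t|G(t)-G_e(t)|.$$
If the profile $\varphi$ is concave on $[0,b]$, then $E\le\gamma_1\le\varphi(b(1-E))$. If it is convex on $[0,b]$, both inequalities are reversed.
\end{corollary}

\begin{proof}
In Theorem~2, take $G_1=G$ and let $G_0$ be exponential with mean $b$, so that $\gamma_1(G_0)=E$. By (2), the set $C$ is generated by $(0,0)$ and the points $(\bar G_e(t),\bar G(t))$. Thus a non-strict linear inequality holds for all pairs $(E,\gamma_1)$ if and only if it holds for these points. Since $\bar G/\bar G_e=b/r$, the three equalities follow. In the concave and convex cases, $C$ is the closure of the region between the diagonal and the graph of $x\mapsto\varphi(b(1-x))$.
\end{proof}

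If $G$ has a density, then $-\varphi'(H(t))$ is its failure rate. So the concave and convex cases cover increasing and decreasing failure rates, respectively.

\begin{remark}
Under the LCFD protocol of \cite{MT}, the highest priority has loss probability $E$ for every $G$ \cite{Sev}. Hence, for this priority, FCFD is at least as good as LCFD for all $m$ and $\lambda_1$ if and only if $r(t)\ge b$ for all $t$, that is, $G$ is new worse than used in expectation. LCFD is always at least as good as FCFD if and only if $r(t)\le b$ for all $t$, that is, $G$ is new better than used in expectation.
\end{remark}

We now allow general distributions for all priorities at once. We need the following properties of formula (1).

\begin{lemma}
Let $R=R_{i-1}>0$, and let $\Pi$ be a Poisson variable with mean $R$. Then $\PP(\Pi>m)(1-L_i)\le L_i$. Moreover, there is an integer $z\ge0$ such that
$$L_i(m+z)\ge L_i(m)/3,\qquad RE_m(R)\le2(z+1)L_i(m).\eqno(14)$$
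\end{lemma}

\begin{proof}
For $x>0$, put $J_n=n+1-x+xE_n(x)$, $s_n=x/J_n$ and $D_n=(xE_n(x))'$. Here $J_n\ge1$, since $J_n-1$ is the mean number of idle servers in Erlang's system. Differentiation and the recursion $E_{n+1}=xE_n/(n+1+xE_n)$ give
$$D_n=E_nJ_n,\qquad E_{n+1}=\frac{E_n}{1+1/s_n},\qquad J_{n+1}=J_n+1-J_nE_{n+1}=1+\frac{n+1}{1+s_n},\eqno(15)$$
with $J_0=1$, $s_0=x$. By induction from the last equality, $J_n$ is nonincreasing in $x$ and nondecreasing in $n$. So $s_n$ is increasing in $x$ and nonincreasing in $n$.

We also have $s_{n+1}\ge s_n-1$. Indeed, $s_1=x-x/(2+x)$, and if $1+s_n\ge s_{n-1}$, then
$$s_{n+1}=\frac{x(1+s_n)}{n+2+s_n}\ge\frac{xs_{n-1}}{n+1+s_{n-1}}=s_n-\frac{s_n}{1+s_{n-1}}\ge s_n-1.$$

By (1), $L_i(n)$ is the average of $D_n$ over $[R,R_i]$. In the exponential system with a common mean, $L_i=\PP(\tau\le S)$ is nondecreasing in $\lambda_i$, because extra arrivals only increase $X$. Letting $\lambda_i\downarrow0$, we get $D_m(R)\le L_i$.

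Since $E_m=D_m/J_m$, and by (15) at $x=R$,
$$\PP(\Pi>m)=\int_0^R\frac{x^me^{-x}}{m!}\,dx\le\int_0^RE_m(x)\,dx\le\frac{RE_m(R)}{J_m(R)},$$
$$1-L_i\le1-D_m\le J_m-J_{m-1}=\frac{J_mJ_{m-1}}{R}(s_{m-1}-s_m)\le\frac{J_m^2}{R}.$$
The product of these two bounds is $D_m(R)\le L_i$. This is the first statement.

Take $z=\lfloor s_m(R)/2\rfloor$. Then $RE_m(R)=s_m(R)D_m(R)\le2(z+1)L_i$. If $z\ge1$, then $s_{m+k}(x)\ge z$ for $x\ge R$ and $0\le k<z$. By (15), $D_{m+z}(x)\ge(1+1/z)^{-z}D_m(x)\ge D_m(x)/3$ for $x\ge R$. This gives the first inequality of (14), which is trivial for $z=0$.
\end{proof}

\begin{theorem}
Suppose that $0<\alpha\le r_j(t)\le\beta<\infty$ for all $t\ge0$ and $j\le i$. Put $K=\beta/\alpha$. Then, for every number of servers and all arrival rates,
$$\frac{L_i}{18K^2\ln(5K)}\le\gamma_i\le\frac{2b_i}{\alpha}L_i\le2KL_i.$$
\end{theorem}

\begin{proof}
We have $\alpha\le b_j=r_j(0)\le\beta$ and
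$$b_j-H_j(t)=b_j\exp\Bigl(-\int_0^t\frac{du}{r_j(u)}\Bigr).\eqno(16)$$
Let $\gamma^*(m)$ be the probability (3) with the background $U^*$ in place of $U$. We first prove that, for every $m$,
$$\frac{b_i}{\beta}L_i(m)\le\gamma^*(m)\le\frac{2b_i}{\alpha}L_i(m).\eqno(17)$$

\emph{1. A reference system.} Give each priority $j\le i$ exponential service times of rate $\mu$ and arrival rate $\mu\rho_j$. By (8), the value of $\gamma^*(m)$ for this system is
$$\Gamma=L_i+\PP(U^*(0)>m)(1-L_i),$$
whatever $\mu$ is. Since $U^*(0)$ is Poisson with mean $R_{i-1}$, Lemma~5 gives $L_i\le\Gamma\le2L_i$. For $i=1$, simply $\Gamma=L_1$.

We shall use the following operation. To \emph{pad} the input of $X$ with parameter $q\in(0,1]$, add a Poisson stream of jobs of length zero, so that the arrival rate is divided by $q$ and the tail $\bar G$ is multiplied by $q$. Padding can only increase $X$, and the tagged job is an original job with probability $q$. Hence the value of (3) after padding is at least $q$ times its value before.

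\emph{2. The upper bound in {\rm(17)}.} Take $\mu=1/\alpha$. By (16), $\lambda_j\le\mu\rho_j$ and $\lambda_jH_j(\ell)\le\rho_j(1-e^{-\mu\ell})$. By (7) and (4) with $V=X$, replacing the higher priorities by those of the reference system does not decrease $\gamma^*$.

Next, pad priority $i$ with $q=\alpha/b_i$. Its arrival rate becomes $\mu\rho_i$ and its mean service time becomes $\alpha$. At $y=qH_i(t)$, its profile equals
$$q\bar B_i(t)=\frac{\alpha-y}{r_i(t)}\le1-\frac y\alpha.$$
By Proposition~1(a), the resulting value of (3) is at most $\Gamma$. Thus $q\gamma^*(m)\le\Gamma\le2L_i$.

\emph{3. The lower bound in {\rm(17)}.} Take $\mu=1/\beta$. The inequalities for $\lambda_j$ and $\lambda_jH_j$ are reversed, so replacing the higher priorities does not increase $\gamma^*$. Pad priority $i$ of the reference system with $q=b_i/\beta$. Its arrival rate becomes $\lambda_i$, and its profile becomes $(b_i-y)^+/\beta$. This is at most the profile of $B_i$, because $r_i\le\beta$. By Proposition~1(a), $\gamma^*(m)\ge q\Gamma\ge qL_i$.

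This proves (17). Since $U\le U^*$, we have $\gamma_i\le\gamma^*(m)$, which gives the upper bound of the theorem. For $i=1$ we have $\gamma_1=\gamma^*(m)$, and the lower bound follows too.

\emph{4. The lower bound for $i>1$.} The difference $U^*-U$ counts the lost jobs of higher priorities whose full service intervals have not yet ended. Put $d=\beta\ln(24K^2)$, and take $R$ and $z$ from Lemma~5. Let $Z$ be the number of jobs of higher priorities that were lost before time $-d$ and whose full service intervals contain time~0. Let $p(t)$ be the probability that $U=m$ somewhere on $[0,t]$.

A job of a higher priority is lost only at an instant when $U=m$. So, if $U<m$ on $[-d,0]$, $\tau>S$ and $Z\le z$, then $U^*+X<m+z$ on $[0,S]$. Therefore
$$\gamma^*(m+z)\le\gamma_i+p(d)+\PP(Z>z).\eqno(18)$$
By (17) and (14), the left side is at least $b_iL_i/(3\beta)$.

By stationarity, $p(t+h)-p(t)$ is the probability that $U$ reaches $m$ on $[-h,0)$ and not on $[0,t]$. This is nonincreasing in $t$, so the nondecreasing function $p$ is concave. Hence $p(t)\ge p(d)\min(t,d)/d$. Using (16), we get
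$$\gamma_i\ge\EE\,p(S)\ge\frac{p(d)H_i(d)}{d}\ge\frac{23b_i}{24d}\,p(d).$$
Since $d\ge3b_i$, it follows that $\gamma_i+p(d)\le3d\gamma_i/(2b_i)$.

Let $S_j$ and $\tau_j$ be the independent variables of Lemma~1 for priority $j$. A job of this priority that arrives at time $a$ is counted in $Z$ when $a+\tau_j<-d$ and $a+S_j\ge0$. By (16), $\EE(S_j-t-d)^+\le\beta e^{-d/\beta}\bar B_j(t)$. Integrating over $a$, and using the upper bound already proved for each $j<i$, we obtain
$$\EE Z=\sum_{j<i}\lambda_j\EE(S_j-\tau_j-d)^+\le\beta e^{-d/\beta}\sum_{j<i}\lambda_j\gamma_j\le2Ke^{-d/\beta}\sum_{j<i}\rho_jL_j=\frac{RE_m(R)}{12K}.$$
By Markov's inequality and (14), $\PP(Z>z)\le\EE Z/(z+1)\le L_i/(6K)\le b_iL_i/(6\beta)$.

Substituting these estimates in (18), we get $b_iL_i/(6\beta)\le3d\gamma_i/(2b_i)$. Hence
$$\gamma_i\ge\frac{b_i^2L_i}{9\beta d}\ge\frac{L_i}{9K^2\ln(24K^2)}\ge\frac{L_i}{18K^2\ln(5K)},$$
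as required.
\end{proof}

\begin{remark}
Theorem~3 covers all phase-type distributions, with arbitrary unequal means. Its assumption is necessary for uniform two-sided bounds on all priorities. Indeed, as $\lambda_1,\dots,\lambda_{j-1}\to0$, both $\gamma_j$ and $L_j$ tend to their values for priority $j$ alone. By Corollary~1, the ratios $\gamma_j/L_j$, $j=1,\dots,N$, are therefore bounded away from zero and infinity, uniformly in $m$ and the arrival rates, if and only if all the functions $r_j$ are bounded away from zero and infinity.
\end{remark}

\section{Estimating accuracy of known formulas}

In this section $N=1$ and $E=E_m(\lambda_1b_1)$. For every $m$ and $\lambda_1$, Corollary~1 gives the following bounds.
\begin{center}
\begin{tabular}{ll}
\hline
Service time distribution & Bounds\\
\hline
Erlang of order $k$ & $E\le\gamma_1\le kE$, with both constants best possible\\
Uniform on $[0,2b_1]$ & $E\le\gamma_1\le\sqrt E$\\
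$\bar B_1(t)=(1+t)^{-a}$, $a>1$ & $E^{a/(a-1)}\le\gamma_1\le E$\\
\hline
\end{tabular}
\end{center}
In the first case, $r(t)$ is monotone and goes from $b_1$ to $b_1/k$. In the other two cases, $\bar G_e=\bar G^2$ and $\bar G_e=\bar G^{(a-1)/a}$.

The approximation of \cite{TSY} can have a large error when there are many servers. Let the service time be constant, and let $\lambda_1b_1=m$. By (3), $\gamma_1$ is the probability that a Poisson variable with mean $m$ is at least $m$. This tends to $1/2$ as $m\to\infty$. Formula (8) of \cite{TSY} gives
$$\frac{(e-1)E_{m-1}(m)}{1+(e-1)E_{m-1}(m)},$$
which tends to 0. For $m=100$, the two values are about $0.51$ and $0.12$.

The order in Theorem~1 cannot be replaced by a comparison of variances, or by the convex order. Let $G_0$ be uniform on $[1,3]$, and let $G_1$ have mass $1/2$ at each of the points 1 and 3. The means are equal, and $G_1$ is larger in the convex order. For $1\le y<2$, we have $\varphi_0(y)=\sqrt{2-y}$ and $\varphi_1(y)=1/2$. By Lemma~4, the pair of loss probabilities tends to $(0.8,\,0.5)$ if $m/\lambda_1=1.36$, and to $(0.2,\,0.5)$ if $m/\lambda_1=1.96$.

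\section{Conclusion}

Under the FCFD protocol, the total time on test order is the exact criterion for comparing two service time distributions of a priority by the losses of that priority in all systems. For the highest priority, every non-strict linear inequality between two loss probabilities that holds at all loads in the many-server limit holds for every finite system. This determines the worst-case error of Erlang's formula. For all priorities at once, the exponential formula is correct up to constant factors exactly when the mean residual service times are bounded away from zero and infinity. We do not know whether Theorem~2 extends to arbitrary distributions of the higher priorities, and we do not claim that the constants in Theorem~3 are optimal.

\end{document}
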